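# Almost Sure Identification of Pólya Trees from a Single Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

A projected Pólya tree models a direction as $X/\|X\|$, where $X$ is drawn from a multivariate Pólya tree. The likelihood carries no information about the conditional law of $\|X\|$. Nevertheless, for infinite trees on $\mathbb R^d$ with normal centring and parameters $\alpha m^\delta$, $\delta>1$, we prove that the law of the direction determines the whole $d$-variate distribution on a set of prior probability one. For product centring measures with regular analytic marginals, the law of $X_1+\dots+X_d$ has the same property if and only if no two marginals are translates. Thus, for prior-almost every truth, directions alone give a consistent posterior for the joint law.

At other truths, with fixed hyperparameters, the posterior can be certain and wrong. For a topologically generic directional density, it concentrates along subsequences at every compatible joint density. On the circle, at every positive density with Hölder exponent above $1/2$, it drives the resultant length out of every compact subset of $(0,\infty)$.

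## 1 Introduction

Any distribution $F$ for a vector $X\in\mathbb R^d$ induces a model for the direction $X/\|X\|$. The best known example is the projected normal (e.g. Wang and Gelfand, 2013). Nieto-Barajas and Núñez-Antonio (2021) made this construction nonparametric on the circle by giving $F$ a bivariate Pólya tree prior, and Nieto-Barajas (2022) extended it to spheres. Their sampler imputes the resultant lengths $\|X_i\|$ and updates the tree, so it returns a posterior for $F$ itself. We ask what this posterior learns.

The likelihood suggests a simple answer. The conditional law of $\|X\|$ given the direction can be changed at will without changing the law of the data. In models with an unidentified component, the posterior of that component is expected to approach its conditional prior, and so to remain spread out (Poirier, 1998; Gustafson, 2005; Moon and Schorfheide, 2012). A Pólya tree has full support, so it appears to exclude nothing.

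We show that this picture fails. For infinite trees with the usual parameters $\alpha m^\delta$, $\delta>1$, we prove the following.

1. If the centring measure is a product of regular analytic densities, the law of $X_1+\dots+X_d$ determines $F$ almost surely exactly when no two of these densities are translates (Theorem 1).
2. Under normal centring, the law of $X/\|X\|$ determines $F$ almost surely, in every dimension $d\ge2$. It also determines the centring mean and, if $\delta<2$, the precision $\alpha$ (Theorem 2).
3. With normal centring and fixed hyperparameters, for a generic directional density the posterior concentrates along subsequences at every compatible joint density (Theorem 3).
4. In the same setting with $d=2$, if the true circular density is positive and Hölder of order greater than $1/2$, the posterior moves the mass of $F$ out of every annulus (Theorem 4).

Injectivity on a set of prior probability one is known as Bayesian identification (Florens et al., 1990). The closest statistical work we know is Florens and Simoni (2021), where otherwise unidentified hyperparameters of Gaussian and Dirichlet process priors are identified in this sense. Here the object recovered is an entire $d$-variate random density, and it is recovered from the law of one function of $X$.

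For deterministic measures, the theorem of Cramér and Wold (1936) uses all linear projections. Fewer suffice for special classes, such as finitely supported or low-rank measures (Heppes, 1956; Vandermeulen, 2026). Under moment conditions, one random projection separates two measures fixed in advance (Cuesta-Albertos et al., 2007). In our results the projection is fixed, and it separates all pairs in a set of probability one.

Pólya trees are also multiplicative cascades. Work on projections of cascades concerns their dimension and regularity (Peres and Rams, 2016; Barral and Feng, 2018). Reconstruction theorems for multiplicative chaos start from the whole measure (Berestycki et al., 2014; Vihko, 2024).

Our proof starts from the classical idea that fine fluctuations reveal a local variance (Baxter, 1956). If $h$ is the density of the tree relative to its centre, the high frequencies of a projection of $h$ reveal weighted projections of $h^2$. Since $h^2$ is again a cascade, the argument can be repeated. After finitely many rounds the weights separate the points that the projection had merged.

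Section 2 defines the tree and records its moments. Section 3 contains the identification theorems, Section 4 studies the posterior, and Section 5 discusses the scope of the results.

As for notation, $\mathrm{Dir}$, $\mathrm{Be}$ and $\mathrm N_d(\mu,I)$ denote Dirichlet, beta and normal laws, and $\phi,\Phi$ are the standard normal density and distribution function. The letters $c,C$ are positive constants that may change between occurrences, and $x\asymp y$ means $cy\le x\le Cy$.

## 2 Multivariate Pólya tree

Fix $d\ge2$. Let $\mathcal D_m$ be the partition of $(0,1]^d$ into dyadic cubes of side $2^{-m}$, and let $B_m(u)\in\mathcal D_m$ be the cube containing $u$. Each cube has $2^d$ children. Put $a_m=\alpha\rho(m)>0$ and assume throughout that

$$\sum_m a_m^{-1}<\infty,\qquad \liminf_m a_m^{1/m}=1. \tag{1}$$

The first condition is that of Kraft (1964). Both hold for $\rho(m)=m^\delta$ with $\delta>1$.

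**Definition 1** (Lavine, 1992; Hanson, 2006). For $m\ge1$ and $B\in\mathcal D_{m-1}$, let the vectors $(Y_Q: Q\text{ a child of }B)\sim\mathrm{Dir}(a_m,\dots,a_m)$ be independent. Set
$$h_m(u)=\prod_{l=1}^m 2^dY_{B_l(u)},\qquad h=\limsup_m h_m .$$
Given a product law $F_0=F_{01}\times\dots\times F_{0d}$, the Pólya tree $F\sim\mathrm{PT}_d(\alpha,\rho,F_0)$ is the image of $h(u)\,du$ under $u\mapsto(F_{01}^{-1}(u_1),\dots,F_{0d}^{-1}(u_d))$.

For $Q\in\mathcal D_m$ and an integer $p\ge1$,
$$\mathrm E(2^dY_Q)^p=r_0\cdots r_{p-1}\le e^{p^2/a_m},\qquad r_i=\frac{a_m+i}{a_m+2^{-d}i}.$$
So $h_m(u)$ is a martingale bounded in every $L^p$. Almost surely,

$$\int_Bh=\int_Bh_m>0\ \text{ for all }m\text{ and }B\in\mathcal D_m,\qquad \int h^p<\infty\ \text{ for all }p. \tag{2}$$

We need the powers of $h$, which are cascades too. For fixed $p$ put
$$W_Q=\frac{Y_Q^p}{\mathrm EY_Q^p},\qquad H_m=\prod_{l\le m}W_{B_l(u)},\qquad H=\lim H_m=\frac{h^p}{\mathrm Eh^p}.$$
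For distinct siblings $Q,Q'\in\mathcal D_m$ let $\sigma_m^2=\mathrm{Var}\,W_Q$ and $\tau_m=\mathrm{Cov}(W_Q,W_{Q'})$. Then $b_m=\mathrm EH_m^2=\prod_{l\le m}(1+\sigma_l^2)$ increases to a finite limit $b_\infty$.

Since $r_i$ increases with $i$, we have $1+\sigma_m^2=\prod_{i<p}r_{i+p}/r_i\ge r_1$, so $\sigma_m^2\ge c/a_m$. In terms of rising factorials, $\mathrm EY_Q^pY_{Q'}^p=(a_m)_p^2/(2^da_m)_{2p}\le(\mathrm EY_Q^p)^2$, so $-\sigma_m^2\le\tau_m\le0$. Define
$$\gamma_m=b_{m-1}(\sigma_m^2-\tau_m)+b_m\tau_{m+1}.$$
Telescoping gives $\sum_{m>l}\gamma_m=b_\infty-b_l-b_l\tau_{l+1}\ge c/a_{l+1}$. By (1),

$$\gamma_m\to0,\quad\text{but }\gamma_m\text{ is not }O(r^m)\text{ for any }r<1. \tag{3}$$

Finally, the law of $h$ has full support among the densities in $L^1$. Indeed, $h_m$ has full support among the step densities on $\mathcal D_m$. With $p=1$ we also have $\mathrm E(\|h-h_m\|_1\mid h_m)\le(b_\infty/b_m-1)^{1/2}\to0$.

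## 3 Main results

### 3.1 Additive projections

Directions will be reduced to sums by taking logarithms within each orthant. We therefore work with sums on a sub-box of the cube.

**Definition 2.** An integrable function $g:\mathbb R\to(0,\infty)$ is *regular* if it is real analytic, $\int (g')^2/g<\infty$ and $\int\sqrt g<\infty$. An *additive projection* consists of open intervals $U_i\subset(0,1)$ and monotone bijections $t_i:U_i\to\mathbb R$, $i=1,\dots,d$, such that $t_i$ maps Lebesgue measure to $g_i(y)\,dy$ with $g_i$ regular. We write
$$U=\prod_iU_i,\qquad t(u)=(t_1(u_1),\dots,t_d(u_d)),\qquad T(u)=\sum_it_i(u_i).$$
The *projected measure* is the image of $h1_U\,du$ under $T$.

Put $q_i=g_i\circ t_i=1/|t_i'|$. We use four consequences of regularity.

- Since $\int(q_i')^2=\int(g_i')^2/g_i$, the function $q_i$ is bounded and Hölder of order $1/2$.
- By Cauchy–Schwarz, $g_i$ has bounded variation.
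- The set $\{q_i<x\}$ has measure $\int_{g_i<x}g_i\le C\sqrt x$.
- The image of $1_U\,du$ under $T$ has the bounded density $g_1*\dots*g_d$.

Let $S(x)=(2-2\cos x)/x^2$, with $S(0)=1$, and define
$$\kappa_s(u)=\prod_{i=1}^dS\{s/q_i(u_i)\},\qquad 0\le\kappa_s\le\min(1,C|s|^{-2d}).$$
A *weight* is a function $\chi=e^{\mathrm i\xi T}\kappa_{s_1}\cdots\kappa_{s_r}$ on $U$, with $r\ge0$, extended by zero outside $U$. It factorises as $\prod_i\chi_i(u_i)$, where $|\chi_i|\le1$ and $\chi_i$ is $e^{\mathrm i\xi t_i}$ times a Lipschitz function of $q_i$. Set
$$A_\chi(\omega)=\int_Ue^{\mathrm i\omega T}\chi H\,du,\qquad I_\chi(B,\omega)=\int_{B\cap U}e^{\mathrm i\omega T}\chi\,du .$$

For $B\in\mathcal D_m$, the integral $I_\chi$ is a product of $d$ univariate integrals. Substituting $y=t_i(u_i)$ turns each into a Fourier integral, over an interval, of a fixed function of bounded variation. Each is therefore at most $\min(2^{-m},C/\omega)$ in modulus, and for $\omega>0$

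$$\sum_{B\in\mathcal D_m}|I_\chi(B,\omega)|^2\le C\omega^{-d}\min(\omega2^{-m},\,2^m/\omega)^d. \tag{4}$$

The next result expresses the high frequency energy of a projection of $H$ in terms of $H^2$.

**Proposition 1.** *Fix $p$, a weight $\chi$ and a real function $w\in C_c^\infty(0,\infty)$. For $J\ge1$ and $j\in\mathbb Z$ let*
$$E_J=2^{Jd}\int w(s)A_\chi(2^Js)\overline{A_1(2^Js)}\,ds,\qquad G_j=2^{jd}\int w(s)\int_U\chi\,\kappa_{2^js}\frac{H^2}{b_\infty}\,du\,ds .$$
*Then $|G_j|\le C2^{-|j|d}\int H^2$, and almost surely*

$$E_J=\sum_{m\ge1}\gamma_mG_{J-m}+O(2^{-J/128}). \tag{5}$$

*Proof.* The bound on $G_j$ follows from that on $\kappa_s$. Let $L=\lfloor J/(32d)\rfloor$, $M=J-L$ and $M'=J+L$. Write $\omega=2^Js$ with $s$ in the support of $w$. The *cost* of a replacement means the expected modulus of the change it causes.

*Step 1: only levels near $J$ matter.* We have
$$\int_Ue^{\mathrm i\omega T}\chi(H_m-H_{m-1})\,du=\sum_{B\in\mathcal D_{m-1}}H_{m-1}(B)\sum_{Q\text{ child of }B}(W_Q-1)I_\chi(Q,\omega).$$
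The terms for different $B$, at the same level or not, are orthogonal. By (4) this expression has second moment at most $C2^{-Jd-|m-J|d}$. The contribution of $H_0=1$ obeys the same bound with $m=0$. By Cauchy–Schwarz, replacing $H$ by $H_{M'}-H_M$ in $E_J$ costs $O(2^{-Ld/2})$.

*Step 2: concentration.* Put $V=H_{M'}/H_M-1$ and $\hat w(x)=\int w(s)e^{\mathrm isx}ds$. The modified statistic is $\sum_{B,B'\in\mathcal D_M}H_M(B)H_M(B')Z_{BB'}$, where
$$Z_{BB'}=2^{Jd}\int_{B\cap U}\int_{B'\cap U}V(u)V(u')\chi(u)\,\hat w\big(2^J\{T(u)-T(u')\}\big)\,du'\,du .$$
The restrictions of $V$ to the cubes of $\mathcal D_M$ are centred, mutually independent and independent of the first $M$ levels. Also $\mathrm EV^4\le C$. Hence $Z_{B_1B_2}$ and $Z_{B_3B_4}$ are uncorrelated unless $\{B_1,B_2\}=\{B_3,B_4\}$.

By Cauchy–Schwarz and the bounded density of $T$,
$$\sum_{B,B'}\mathrm E|Z_{BB'}|^2\le C2^{2(J-M)d}\int_U\int_U\big|\hat w\big(2^J\{T(u)-T(u')\}\big)\big|^2du'\,du\le C2^{2Ld-J}.$$
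So replacing the statistic by its conditional mean given the first $M$ levels costs $O(2^{Ld-J/2})$.

*Step 3: the conditional mean.* Write $u\sim_mu'$ if $B_m(u)=B_m(u')$. For $u\sim_Mu'$, summing the covariances of the martingale increments gives
$$\mathrm EV(u)V(u')=\sum_{m=M+1}^{M'}\frac{b_{m-1}}{b_M}\Big\{(\sigma_m^2-\tau_m)1_{u\sim_mu'}+\tau_m1_{u\sim_{m-1}u'}\Big\}.$$
The conditional mean is therefore a linear combination, over $M\le m\le M'$, of
$$D_m=2^{(J-m)d}\int w(s)\int\frac{H_M^2}{b_M}\,P_{m,s}\,du\,ds,\qquad P_{m,s}(u)=4^{md}I_\chi(B_m(u),\omega)\overline{I_1(B_m(u),\omega)}.$$
The coefficient of $D_m$ is $\gamma_m$, except at the two endpoints, where it is bounded. By (4), $\mathrm E|D_m|\le C2^{-|m-J|d}$. Using $\gamma_m$ at the endpoints too costs $O(2^{-Ld})$.

*Step 4: linearising the phase.* Both $P_{m,s}$ and $\chi\kappa_{2^{J-m}s}$ are products of $d$ univariate factors of modulus at most one. We compare their $i$th factors.

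Suppose that the level $m$ interval containing $u_i$ lies in $U_i$, and that $q_i(u_i)\ge2^{-J/8}$. On this interval $q_i$ varies by $O(2^{-m/2})$, so $t_i'$ varies by $O(2^{J/4-m/2})$. Thus $\omega t_i$ differs from its tangent at $u_i$ by $O(2^{3L/2-J/4})$, and $\chi_i$ varies by $O(2^{-m/2})$. For a linear phase and constant $\chi_i$, the factor of $P_{m,s}$ is exactly $\chi_iS(2^{-m}\omega/q_i)$. So the two factors differ by $O(2^{-J/16})$.

If the interval misses $U_i$, both factors vanish. The remaining values of $u_i$ have measure $O(2^{-J/16})$. Consequently
$$\int|P_{m,s}-\chi\kappa_{2^{J-m}s}|\,du\le C2^{-J/16},$$
and making this replacement in every $D_m$ costs $O(2^{Ld-J/16})$.

*Step 5: passing to $H^2$.* Given the first $M$ levels, the restrictions of $H^2/b_\infty-H_M^2/b_M$ to the cubes of $\mathcal D_M$ are centred and independent. The integral of this difference against a deterministic function bounded by one therefore has $L^2$ norm $O(2^{-Md/2})$. Replacing $H_M^2/b_M$ by $H^2/b_\infty$ costs $O(2^{Ld-Md/2})$ and leaves $\sum_{m=M}^{M'}\gamma_mG_{J-m}$. Adding the other values of $m$ costs $O(2^{-Ld})$.

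The total cost is $O(2^{-J/64})$. Markov's inequality and the Borel–Cantelli lemma give (5). $\diamond$

Formula (5) mixes all the $G_j$. Its error is exponentially small while $\gamma_m$ is not, and this lets us separate them.

**Proposition 2.** *Let $(\gamma_m)$ satisfy (3) and let $0<r<1$. Suppose that $x_j=O(r^{|j|})$ for $j\in\mathbb Z$, and that $e_J=\sum_{m\ge1}\gamma_mx_{J-m}$ is $O(r^J)$ as $J\to\infty$. Then all $x_j$ vanish.*

*Proof.* As $\gamma_m$ is bounded, $e_J=O(r^{|J|})$ also when $J\to-\infty$. The series $x(z)=\sum x_jz^j$ and $e(z)=\sum e_Jz^J$ are thus analytic on $r<|z|<1/r$. The series $\gamma(z)=\sum\gamma_mz^m$ is analytic on $|z|<1$, and $\gamma(z)x(z)=e(z)$ on $r<|z|<1$.

If $x\not\equiv0$, then $\gamma(z)$ extends meromorphically to $|z|<1/r$. Since $\gamma_m\to0$, we have $(1-|z|)\gamma(z)\to0$ as $|z|\uparrow1$, so no pole lies on the unit circle. The radius of convergence of $\gamma(z)$ then exceeds one, contradicting (3). $\diamond$

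### 3.2 Recovering the tree

Let $\mathcal W$ consist of those rational translates and dilates of a fixed nonnegative smooth bump that are supported in $(0,\infty)$. Call the array $Y$ *typical* for an additive projection if it satisfies (2), and satisfies (5) for every $p$, every $w\in\mathcal W$ and every weight with rational parameters. These are countably many Borel conditions, so typical arrays have probability one.

We compare two additive projections, marking the second with tildes. A *matching* is a map $\Lambda:\mathbb R^d\to\mathbb R^d$ of the form $(\Lambda y)_{\pi(i)}=y_i+z_i$, where $\pi$ is a permutation, $\sum z_i=0$, and $\tilde g_{\pi(i)}(\cdot+z_i)=g_i$ for all $i$.

If no two $g_i$ are translates, the only matching of a projection with itself is the identity, because a positive integrable function cannot be periodic.

**Proposition 3.** *Let $Y$ and $\tilde Y$ be typical for two additive projections, with the same $d$ and $(a_m)$. Suppose that no two of $g_1,\dots,g_d$ are translates. If the projected measures coincide, there is a matching $\Lambda$ such that $\tilde h\circ\tilde t^{-1}\circ\Lambda=h\circ t^{-1}$ almost everywhere.*

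*Proof. Step 1: repeated squaring.* We claim that for every $r\ge0$ and all real $\xi,s_1,\dots,s_r$,

$$\int_Ue^{\mathrm i\xi T}\kappa_{s_1}\cdots\kappa_{s_r}h^{2^r}du=\int_{\tilde U}e^{\mathrm i\xi\tilde T}\tilde\kappa_{s_1}\cdots\tilde\kappa_{s_r}\tilde h^{2^r}du. \tag{6}$$

For $r=0$ this is the hypothesis. Assume it for $r$, take $p=2^r$, and let $\chi$ be a weight with rational parameters $\xi,s_1,\dots,s_r$. Since $\kappa_0=1$, both $A_\chi$ and $A_1$ agree for the two trees. Hence $E_J=\tilde E_J$ for all $J$.

By (5) and Proposition 2, $G_0=\tilde G_0$ for every $w\in\mathcal W$. Now $H^2/b_\infty=h^{2p}/\mathrm Eh^{2p}$, with the same normalising constant for both trees. Both sides of (6) are continuous in all parameters and even in each $s_l$. So (6) holds for $r+1$.

*Step 2: inverting the kernels.* Take $r=3^d$. Put $v=(1/q_1,\dots,1/q_d)$, and let $\nu$ be the finite measure $(\prod_iq_i)^{2r}h^{2^r}1_U\,du$. Expanding the cosines gives
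$$s^{2d}\kappa_s=\Big(\prod_iq_i\Big)^2\sum_{e\in\{-1,0,1\}^d}c_e\exp(\mathrm is\,e\cdot v),$$
where each $c_e$ is a product of factors $2$ and $-1$. Multiply (6) by $\prod_ls_l^{2d}$. Uniqueness of Fourier transforms yields

$$\sum_{\mathsf E}c_{\mathsf E}\,(T,\mathsf Ev)_*\nu=\sum_{\mathsf E}c_{\mathsf E}\,(\tilde T,\mathsf E\tilde v)_*\tilde\nu . \tag{7}$$

Here $\mathsf E$ runs over the $r\times d$ matrices with entries in $\{-1,0,1\}$, $c_{\mathsf E}$ is the product of $c_e$ over the rows of $\mathsf E$, and the subscript $*$ denotes an image measure.

Let $\mathsf E_0$ list each of the $3^d$ possible rows once. Let $\mathcal V$ be the set of vectors with positive, increasing and rationally independent coordinates. Each $g_i$ is analytic and nonconstant, so $v$ has an absolutely continuous law under $\nu$. Its increasing rearrangement $v^\uparrow$ therefore lies in $\mathcal V$ almost everywhere.

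Suppose that $\mathsf Ev=\mathsf E_0v^\circ$ with $v^\circ\in\mathcal V$. The right side has $3^d$ distinct entries, so $\mathsf E$ also lists each row once, and $c_{\mathsf E}=c_{\mathsf E_0}\neq0$. Summing $\exp(\mathrm is\,\cdot)$ over the entries gives
$$\prod_i(1+2\cos sv_i)=\prod_i(1+2\cos sv_i^\circ)\quad\text{for all }s.$$
The first positive zero of the left side is $2\pi/(3\max_iv_i)$, so the largest coordinates agree. Cancelling that factor and repeating, we get $v^\circ=v^\uparrow$. Conversely, if $v^\uparrow\in\mathcal V$, exactly one $\mathsf E$ satisfies $\mathsf Ev=\mathsf E_0v^\uparrow$.

Restricting (7) to $\mathbb R\times\mathsf E_0\mathcal V$ now gives $(T,v^\uparrow)_*\nu=(\tilde T,\tilde v^\uparrow)_*\tilde\nu$. Move $\nu$ and $\tilde\nu$ to $\mathbb R^d$ by $t$ and $\tilde t$, keeping their names. They are nonzero and absolutely continuous, and

$$\Psi_*\nu=\tilde\Psi_*\tilde\nu,\qquad\text{where }\ \Psi(y)=\Big(\sum_iy_i,\ \big(1/g_1(y_1),\dots,1/g_d(y_d)\big)^\uparrow\Big). \tag{8}$$

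*Step 3: rigidity.* Let $\tilde\Omega$ be the open set of full measure on which all $\tilde g_i'(\tilde y_i)\ne0$. We show that, for $y$ outside a Borel null set,

$$\tilde y\in\tilde\Omega\ \text{ and }\ \tilde\Psi(\tilde y)=\Psi(y)\quad\Longrightarrow\quad\tilde y=\Lambda y\ \text{ for some matching }\Lambda. \tag{9}$$

The left side implies that $\tilde y_{\pi(i)}=\psi_i(y_i)$ for some permutation $\pi$, where $\psi_i$ is $g_i$ followed by an analytic inverse branch of $\tilde g_{\pi(i)}$. It also implies $\sum_i\{\psi_i(y_i)-y_i\}=0$.

There are countably many choices of $\pi$, of the branches, and of a component interval of the domain of each $\psi_i$. For each choice the sum is analytic on a box, so it vanishes either on a null set or identically. In the second case $\psi_i(y_i)=y_i+z_i$ with $\sum z_i=0$. Analytic continuation then gives $\tilde g_{\pi(i)}(\cdot+z_i)=g_i$ on $\mathbb R$. This proves (9).

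The $\sigma$-compact set $\tilde\Psi(\tilde\Omega)$ carries the nonzero measure in (8), so (9) shows that a matching $\Lambda$ exists. As $\tilde\Psi\circ\Lambda=\Psi$, the measures $\nu$ and $(\Lambda^{-1})_*\tilde\nu$ have the same image under $\Psi$.

Applying (9) to the first projection and itself shows that $\Psi$ is injective on a Borel set of full measure. An injective Borel map between standard Borel spaces sends Borel sets to Borel sets (Kechris, 1995, Section 15.A). Hence $\nu=(\Lambda^{-1})_*\tilde\nu$. Comparing densities and taking $2^r$th roots finishes the proof. $\diamond$

We say that a statistic *determines $F$ almost surely* if the map from $F$ to the law of the statistic is injective on a set of prior probability one.

**Theorem 1.** *Let $F\sim\mathrm{PT}_d(\alpha,\rho,F_0)$ satisfy (1), and let the marginals of $F_0$ have regular densities $g_1,\dots,g_d$. Then $X_1+\dots+X_d$ determines $F$ almost surely if and only if no two $g_i$ are translates of each other.*

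*If $F_0=\mathrm N_d(\mu,I)$, then $\sum_i\lambda_iX_i$ determines $F$ almost surely if and only if $|\lambda_1|,\dots,|\lambda_d|$ are nonzero and distinct.*

*Proof.* For sufficiency apply Proposition 3 with $U_i=(0,1)$. Take $t_i=F_{0i}^{-1}$ for the first statement, and $t_i=\lambda_i(\mu_i+\Phi^{-1})$ for the second.

For necessity, suppose that $g_i$ and $g_j$ are translates. Then $T$ is unchanged when $u_i$ and $u_j$ are exchanged. In the normal case, if $|\lambda_i|=|\lambda_j|$ use this exchange, combined with the reflection $u\mapsto1-u$ of both coordinates when the signs differ. If $\lambda_i=0$, reflect $u_i$.

Each of these symmetries preserves the prior and the law of the statistic. It changes $F$ almost surely, because the first level probabilities are distinct. Every set of probability one therefore contains two different trees with the same projection. $\diamond$

In other words, under normal centring the symmetries of the cube are the only obstruction. Correlated centring is usually obtained by writing $X=\mu+\mathsf CZ$, with $Z$ drawn from a tree centred at $\mathrm N_d(0,I)$ (Hanson, 2006; Jara et al., 2009). Fix $\mu$ and an invertible $\mathsf C$ whose first row has nonzero entries of distinct sizes. Then the marginal law of $X_1$ almost surely determines the joint law of all $d$ coordinates.

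### 3.3 Projected tree

**Theorem 2.** *Let $d\ge2$ and $F\sim\mathrm{PT}_d(\alpha,\rho,\mathrm N_d(\mu,I))$, and assume (1).*

*(a) For fixed $\alpha$ and $\rho$, there is a Borel set of pairs $(\mu,Y)$ on which the map from $(\mu,Y)$ to the law of $X/\|X\|$ is injective, and whose section at every $\mu$ has prior probability one.*

*(b) If $\rho(m)=m^\delta$ for a fixed $\delta\in(1,2)$, the same holds for triples $(\alpha,\mu,Y)$, with sections at every $(\alpha,\mu)$.*

*Proof.* (a) Choose distinct nonzero numbers $\lambda_1,\dots,\lambda_d$ with sum zero. For each sign vector $\epsilon\in\{-1,1\}^d$ let
$$U_i=\{u:\epsilon_i(\mu_i+\Phi^{-1}(u))>0\},\qquad t_i(u)=\lambda_i\log|\mu_i+\Phi^{-1}(u)|.$$
The orthant of $X$ and the sum $\sum\lambda_i\log|X_i|$ depend only on $X/\|X\|$. So the law of the direction determines all $2^d$ projected measures.

Here $g_i(y)=|\lambda_i|^{-1}x\,\phi(x-\epsilon_i\mu_i)$ with $x=e^{y/\lambda_i}$. This function is regular, and
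$$\log g_i(y)=\text{const}+y/\lambda_i+\epsilon_i\mu_ie^{y/\lambda_i}-\tfrac12e^{2y/\lambda_i}.$$
Suppose that $\tilde g_j(\cdot+z)=g_i$, where $\tilde g_j$ is built from a mean $\tilde\mu$. The coefficient of $y$ gives $j=i$. The last term then gives $z=0$, and the remaining exponential gives $\tilde\mu_i=\mu_i$. Hence no two $g_i$ are translates, and any matching is the identity and forces $\tilde\mu=\mu$.

Take the set of $(\mu,Y)$ for which $Y$ is typical for all $2^d$ projections. It is Borel, since $E_J$ and $G_j$ are jointly Borel in $(\alpha,\mu,Y)$. If two of its points give the same directional law, Proposition 3 yields $\mu=\tilde\mu$ and $h=\tilde h$ in every orthant. By (2), $Y=\tilde Y$.

(b) It suffices to recover $\alpha$ when $Y$ is typical. Take $p=1$, $\chi=1$ and any $w\in\mathcal W$. Then $E_J$ depends only on the directional law, and $\sum_jG_j>0$.

In this case $\sigma_m^2=(2^d-1)/(2^da_m+1)$ and $\tau_m=-1/(2^da_m+1)$. Therefore
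$$\gamma_m=(1-2^{-d})\frac{b_m}{\alpha m^\delta}\{1+O(1/m)\},\qquad\log\frac{b_\infty}{b_m}\sim\frac{1-2^{-d}}{\alpha(\delta-1)}\,m^{1-\delta}.$$
The $G_j$ decay exponentially, and $1/J=o(J^{1-\delta})$ because $\delta<2$. So (5) gives, for some $C_Y>0$,
$$J^\delta E_J=C_Y\Big\{1-\frac{1-2^{-d}}{\alpha(\delta-1)}J^{1-\delta}+o(J^{1-\delta})\Big\}.$$
This sequence determines first $C_Y$ and then $\alpha$. $\diamond$

Part (b) covers the value $\delta=1.1$ used by Nieto-Barajas and Núñez-Antonio (2021), and allows hyper-priors on both $\alpha$ and $\mu$, as they propose.

## 4 Posterior inference

Let $\Theta_1,\dots,\Theta_n$ be independent observed directions. Write $\Pi$ for the prior of Theorem 2 and $\Pi_n$ for the posterior given these directions. Let $\mathcal F$ be the separable space of absolutely continuous laws on $\mathbb R^d$, with the $L^1$ distance $\|\cdot\|_1$ between densities. Let $\mathrm{pr}(F)$ be the density of the direction under $F$.

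### 4.1 Typical and generic truths

**Corollary 1.** *In the setting of Theorem 2, for prior-almost every $F^*$ and every $\varepsilon>0$,*
$$\Pi_n(\|F-F^*\|_1<\varepsilon)\to1$$
*almost surely when the data are drawn from $\mathrm{pr}(F^*)$. This remains true with any hyper-prior on $\mu$ and, in case (b), on $(\alpha,\mu)$.*

*Proof.* This is the argument of Doob (1949). The infinite sample determines $\mathrm{pr}(F)$. By Theorem 2 and the fact about injective Borel maps quoted above, $F$ is almost surely a measurable function of the infinite sample. Martingale convergence gives $\Pi_n(O)\to1_O(F)$ almost surely under the joint law, for every $O$ in a countable base of $\mathcal F$. Now apply Fubini's theorem. $\diamond$

This certainty comes from the prior, since all laws with the same projection as $F^*$ produce the same data. Combining Corollary 1 with the category argument of Freedman (1965) shows how unstable it is.

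**Theorem 3.** *Fix $d\ge2$, $\mu$, $\alpha$ and $\rho$ satisfying (1). For all directional densities $f^*$ outside a set that is meagre in the $L^1$ space of densities, the following holds. For every $F^\dagger\in\mathcal F$ with $\mathrm{pr}(F^\dagger)=f^*$ and every $\varepsilon>0$,*
$$\limsup_{n\to\infty}\mathrm E_{f^*}\Pi_n(\|F-F^\dagger\|_1<\varepsilon)=1 .$$

*Proof.* The map $\mathrm{pr}$ is continuous. It is also open. Indeed, if we keep the conditional law of the resultant under $F$ and change the directional density to $f$, the new law is at distance $\|f-\mathrm{pr}(F)\|_1$ from $F$.

For $O$ in a countable base of $\mathcal F$ and $l\ge1$, the set
$$\mathcal O_{O,l}=\{f:\mathrm E_f\Pi_n(O)>1-1/l\text{ for some }n\ge l\}$$
is open. The prior has full support, so the points at which Corollary 1 holds are dense in $O$. Their projections lie in $\mathcal O_{O,l}$ and are dense in the open set $\mathrm{pr}(O)$. Thus $\mathrm{pr}(O)\setminus\mathcal O_{O,l}$ is nowhere dense.

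Take $f^*$ outside the union of these countably many sets. Given $F^\dagger$ and $\varepsilon$, choose $O$ containing $F^\dagger$ and contained in its $\varepsilon$-ball. Then $f^*\in\mathcal O_{O,l}$ for every $l$, which is the claim. $\diamond$

### 4.2 Smooth truths on the circle

Neither result covers a given smooth density. From now on $d=2$, the values $\alpha$ and $\mu$ are fixed, and $\rho(m)=m^\delta$ with $\delta>1$. The true circular density $f^*$ is positive and Hölder of order $\beta\in(1/2,1]$.

A *cell* is the image in the plane of a dyadic square, and an arc is identified with the cone that it spans. For large $m$, the level $m$ cells meeting a fixed compact set are rectangles with sides $\asymp2^{-m}$. Let $f_B$ be the angular density of $F(\cdot\mid B)$, and let $f_0$ be the density of $F_0$. Put
$$\mathcal L_n(F)=\prod_{i=1}^n\frac{\mathrm{pr}(F)(\Theta_i)}{f^*(\Theta_i)}.$$

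We follow the usual scheme of a lower bound on the marginal likelihood combined with a test (Ghosal et al., 2000). For the lower bound we place the mass in small cells around the origin, where $a_m$ is large and the projected density fluctuates little. This plays the role that rescaling plays for Gaussian priors (van der Vaart and van Zanten, 2007).

**Proposition 4.** *There is $\zeta\in(0,1/2)$ such that $\int\mathcal L_n\,d\Pi\ge\exp(-n^{1/2-\zeta})$ with probability tending to one.*

*Proof.* Put
$$k=\lfloor n^{\epsilon}\rfloor,\qquad a=a_k,\qquad N=\lfloor\sqrt{n/a}\rfloor,\qquad D=\lceil4\log_2n\rceil,\qquad\varepsilon_n^2=\frac{\log n}{aN}.$$
Choose $\epsilon>0$ so small that $a\le N^{2\beta-1}$ and $ka\le N$ for large $n$. Then $n\varepsilon_n^2\asymp N\log n$, and $a_m\asymp a$ for $k\le m\le k+D$.

*Step 1: a ring around the origin.* Consider the $5\times5$ block of level $k$ cells centred at the cell containing the origin. Let $\mathcal R$ be its 16 outer cells, and let $Y^-$ collect the branching variables inside them. Write
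$$\frac1{16}\sum_{B\in\mathcal R}f_B=\bar f+Z,$$
where $\bar f$ is the prior mean.

The function $\bar f(\theta)$ is $4^k/16$ times the integral of $rf_0(r\cos\theta,r\sin\theta)$ between the boundaries of two nested rectangles. Multiplied by $2^k$, their radial functions are uniformly Lipschitz, and they and their difference are $\asymp1$. Hence $\bar f\asymp1$ and $|\bar f'|\le C$.

A level $k+j$ cell $B$ in the ring subtends an arc of length at most $C2^{-j}$, and each ray meets at most $C2^j$ such cells. For $l\ne0$ we have $\mathrm il\,e^{\mathrm il\theta}=\mathrm{div}\{e^{\mathrm il\theta}(-x_2,x_1)\}$. The divergence theorem then gives
$$\Big|\int e^{\mathrm il\theta}\,dF_0(\cdot\mid B)\Big|\le\min(1,C2^j/|l|).$$
By the orthogonality used in Step 1 of Proposition 1, the Fourier coefficients of $Z$ satisfy $\hat Z(0)=0$ and
$$\mathrm E|\hat Z(l)|^2\le\frac Ca\sum_{j\ge1}4^{-j}\min(1,4^j/l^2)\le\frac{C\log(2|l|)}{a\,l^2}.$$
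Let $Z_N$ be the Fourier sum of order $N$. By Markov's inequality, with probability at least $1/2$,

$$\sum_{|l|\le n^3}|\hat Z(l)|\le\frac{C\log^2n}{\sqrt a},\qquad\|Z_N'\|_2^2\le\frac{CN\log n}a,\qquad\|Z-Z_N\|_2\le C\varepsilon_n,\qquad\|Z-Z_{n^3}\|_2\le\frac1n. \tag{10}$$

Round the coefficients of $Z_N$ to a grid of mesh $n^{-2}$. There are at most $e^{CN\log n}$ outcomes. So there are a deterministic real trigonometric polynomial $z$ and an event $\mathcal E$ for $Y^-$, with $\Pi(\mathcal E)\ge e^{-CN\log n}$, on which (10) holds and
$$\|Z_N-z\|_\infty+\|Z_N'-z'\|_\infty\le C/n .$$

*Step 2: tilting towards $f^*$.* Let $f_N^*$ be the linear interpolant of $f^*$ at $N$ equally spaced points, and put $\psi=f_N^*/(\bar f+z)$. As $a\le N^{2\beta-1}$,
$$\|f_N^*-f^*\|_\infty\le C\varepsilon_n,\qquad\psi\asymp1,\qquad\|\psi'\|_2^2\le CN(\log n)/a .$$
On each level $k+D$ cell of the ring, let $\psi_D$ equal the value of $\psi$ at the angle of one point of that cell. Then $\psi_D$ differs from $\psi(\theta)$ by $O(1/n)$.

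Multiply the measure $\frac1{16}\sum_{B\in\mathcal R}F(\cdot\mid B)$ by $\psi_D$. Its angular density becomes $\{f_N^*+\psi(Z-z)\}\{1+O(1/n)\}$. On $\mathcal E$, the normalised density $f^\sharp$ satisfies

$$\|f^\sharp-f^*\|_2\le C\varepsilon_n,\qquad\mathrm{Leb}\{f^\sharp<c_0\}\le Cn^{-2} \tag{11}$$

for a constant $c_0>0$. The second bound follows from the first and last parts of (10).

Put $\psi_B=\int\psi_D\,dF(\cdot\mid B)$. The tilt replaces $Y_Q$ by $Y_Q\psi_Q/\psi_B$ for each child $Q$ of a ring cell $B$ of level $k,\dots,k+D-1$. Let $\mathcal E'$ be the image of $\mathcal E$.

Each $\psi_Q$ depends only on variables inside $Q$. In log-ratio coordinates the tilt is therefore a triangular translation, hence a bijection that preserves volume. In these coordinates the Dirichlet density is proportional to $\prod_QY_Q^{a_m}$. So
$$\Pi(\mathcal E')=\mathrm E(1_{\mathcal E}\,\Xi),\qquad\Xi=\prod_B\prod_{Q\text{ child of }B}(\psi_Q/\psi_B)^{a_m},$$
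where $m$ is the level of $Q$.

For fixed numbers $\psi_Q\asymp1$ and $(Y_Q)\sim\mathrm{Dir}(b,b,b,b)$ we have

$$\frac{\mathrm E(\sum_QY_Q\psi_Q)^{4b}}{\prod_Q\psi_Q^b}\le\exp\big\{Cb(\max_Q\psi_Q-\min_Q\psi_Q)^2\big\}. \tag{12}$$

To see this, scale so that $\psi_Q=1+e_Q$ with $\sum e_Q=0$. If some $|e_Q|>1/2$, the bound is trivial. Otherwise let $\Gamma$ be an independent gamma variable with shape $4b$ and unit scale. By Jensen's inequality the numerator is at most $\mathrm E\exp(\Gamma\sum Y_Qe_Q)=\prod(1-e_Q)^{-b}$. The ratio is thus at most $\prod(1-e_Q^2)^{-b}$, which gives (12).

At a level $k+j$ cell, the squared range in (12) is at most $C2^{-j}$ times the integral of $(\psi')^2$ over the subtended arc. The sum over one level is therefore at most $C\|\psi'\|_2^2$. Since $\psi_B=\sum_QY_Q\psi_Q$, we may apply (12) repeatedly from the top level downwards, obtaining $\mathrm E\,\Xi^{-1}\le\exp(CaD\|\psi'\|_2^2)$. By Cauchy–Schwarz,
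$$\Pi(\mathcal E')\ge\Pi(\mathcal E)^2/\mathrm E\,\Xi^{-1}\ge e^{-CN\log^2n}.$$
For $Y^-\in\mathcal E'$, the construction provides a probability vector $(m_B)_{B\in\mathcal R}$, measurable in $Y^-$, such that $f^\sharp=\sum m_Bf_B$ satisfies (11).

*Step 3: moving the mass to the ring.* The ring cells have at most $16k$ ancestors. Let $(y_Q)$ be branching probabilities at these ancestors that produce the masses $m_B$, and let $x=1/(nk)$.

At each ancestor, the event that $Y_Q\ge(1-x)y_Q+x/8$ for all four children has volume $cx^3$. On it the Dirichlet density is at least $c(x/8)^{4a}$. These variables are independent of $Y^-$. So, given $Y^-\in\mathcal E'$, with probability at least $e^{-Cka\log n}$ we have $F(B)\ge(1-1/n)m_B$ for all $B\in\mathcal R$. In that case $\mathrm{pr}(F)\ge(1-1/n)f^\sharp$.

*Step 4: the likelihood.* Fix a density $f^\sharp$ satisfying (11). With probability $1-O(1/n)$, no observation falls in $\{f^\sharp<c_0\}$. The variable $(f^*/f^\sharp-1)1_{f^\sharp\ge c_0}$ has mean and second moment at most $C\varepsilon_n^2$ under $f^*$. By $\log x\le x-1$ and Chebyshev's inequality,
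$$\prod_i(f^\sharp/f^*)(\Theta_i)\ge e^{-Cn\varepsilon_n^2}$$
with probability $1-o(1)$, uniformly in $f^\sharp$.

By Fubini's theorem and Markov's inequality, with probability tending to one this bound holds on at least half of the prior mass of $\mathcal E'$. Altogether $\int\mathcal L_n\,d\Pi\ge e^{-CN\log^2n}$. As $N\asymp n^{1/2-\epsilon\delta/2}$, we may take $\zeta=\epsilon\delta/4$. $\diamond$

In contrast, a tree that keeps mass in a fixed annulus is very unlikely to have a smooth projection.

**Proposition 5.** *Let $\mathcal A=\{r_1\le\|x\|\le r_2\}$ with $0<r_1<r_2<\infty$. There are $c_1>0$ and an integer $k_0$ with the following property. Divide the circle into $K=k_02^J$ equal arcs $I$, and put $\Delta(F)=\sum_I|F(I)-\int_If^*|$. For all large $J$ and all $\lambda\in(0,1)$,*
$$\Pi\Big\{F(\mathcal A)\ge\lambda,\ \Delta(F)\le c_1\lambda^2(Ka_J)^{-1/2}\Big\}\le e^{-c_1\lambda K}.$$

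*Proof.* Let $B$ be a level $J$ cell meeting $\mathcal A$. On $B$ the angle is affine up to $O(4^{-J})$, with gradient of length $\asymp1$. Let $x_0$ be a vertex minimising the affine part, $Q_1$ the child at $x_0$, and $Q_2$ the opposite child.

On $Q_2$ the angle exceeds that of $x_0$ by at least $c_22^{-J}$, for a constant $c_2>0$. On a fixed fraction of $Q_1$ it is within $c_22^{-J}/4$ of the angle of $x_0$. So, for $k_0$ large, there is an arc $I(B)$ that misses $Q_2$ and has $F_0(I(B)\mid Q_1)\ge c$.

The variable $V_B=F(I(B)\mid B)$ is affine in $Y_{Q_1}/(Y_{Q_1}+Y_{Q_2})$, with slope $(Y_{Q_1}+Y_{Q_2})F(I(B)\mid Q_1)$. This slope exceeds $c$ with probability at least $c$. The ratio is $\mathrm{Be}(a_{J+1},a_{J+1})$, is independent of the slope and intercept, and has density at most $C\sqrt{a_J}$. Hence, for an independent copy $V_B'$,

$$\mathrm P\big(|V_B-V_B'|\ge c/\sqrt{a_J}\big)\ge c. \tag{13}$$

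Condition on the first $J$ levels. Call the cells with $I(B)=I$ the *stack* of $I$, and let $m_I$ be their total mass. A stack has at most $CK$ cells, so $\sum F(B)^2\ge cm_I^2/K$, the sum being over the stack.

By (13), $\sum F(B)^2(V_B-V_B')^2\ge cm_I^2/(Ka_J)$ with probability at least $c$. The differences $V_B-V_B'$ are independent and symmetric. Applying the Paley–Zygmund inequality to their signs shows that $|\sum F(B)(V_B-V_B')|\ge cm_I(Ka_J)^{-1/2}$ with probability at least $c$. Therefore, when $m_I>0$,

$$\sup_x\mathrm P\Big(\Big|\sum F(B)V_B-x\Big|\le cm_I(Ka_J)^{-1/2}\Big)\le1-c. \tag{14}$$

Call $I$ *heavy* if $m_I\ge\lambda/(2K)$, and let $n_0$ be the number of heavy arcs. If $F(\mathcal A)\ge\lambda$, the heavy stacks have total mass at least $\lambda/2$. They are covered by $Cn_0$ arcs and $f^*$ is bounded, so $\lambda/2\le Cn_0/K+\Delta(F)$. On the event in the statement, therefore, $n_0\ge c\lambda K$.

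This last inequality depends only on the first $J$ levels. When it holds, select at least $c\lambda K$ heavy arcs so far apart that no selected stack meets another selected arc. Condition also on all subtrees outside the selected stacks. The selected masses $F(I)$ are then independent. By (14), each differs from $\int_If^*$ by more than $c\lambda K^{-1}(Ka_J)^{-1/2}$ with probability at least $c$. Hoeffding's inequality completes the proof. $\diamond$

**Theorem 4.** *Let $F\sim\mathrm{PT}_2(\alpha,m^\delta,\mathrm N_2(\mu,I))$ with fixed $\alpha>0$, $\delta>1$ and $\mu$. Suppose that the angles are drawn from a positive circular density that is Hölder of order $\beta>1/2$. Then there is $\eta>0$ such that, for all $0<r_1<r_2<\infty$,*
$$\Pi_n\big\{F(r_1\le\|X\|\le r_2)\ge n^{-\eta}\big\}\to0\quad\text{in probability.}$$

*Proof.* Let $\eta=\zeta/6$ and $\lambda=n^{-\eta}$. Choose $J$ so that $K\asymp n^{1/2-4\eta}$, and put $x_n=c_1\lambda^2(Ka_J)^{-1/2}$. Then $nx_n^2\asymp n^{1/2}(\log n)^{-\delta}$, which is of larger order than $K$.

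Let $\mathbb P_n$ be the empirical law of the angles. Apply Hoeffding's inequality to each union of arcs. Under any $F$, for large $n$,
$$\mathrm P_F\Big(\sum_I|\mathbb P_n(I)-F(I)|\ge x_n/2\Big)\le2^Ke^{-nx_n^2/8}\le e^{-K}.$$
So the event $\mathcal T_n=\{\sum_I|\mathbb P_n(I)-\int_If^*|\le x_n/2\}$ has probability tending to one under $f^*$. It has probability at most $e^{-K}$ under any $F$ with $\Delta(F)>x_n$. By Fubini's theorem and Proposition 5,
$$\mathrm E_{f^*}\Big[1_{\mathcal T_n}\int_{F(\mathcal A)\ge\lambda}\mathcal L_n\,d\Pi\Big]\le e^{-K}+e^{-c_1\lambda K}\le2\exp(-cn^{1/2-5\eta}).$$
Since $5\eta<\zeta$, the result follows from Markov's inequality and Proposition 4. $\diamond$

The theorem applies even when the latent vectors come from the centring normal itself. The posterior then becomes certain that almost all resultant lengths are very small or very large, although none has been observed.

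## 5 Concluding remarks

Under the prior, radial projection of an infinite, normally centred Pólya tree satisfying (1) loses no information. The roughness of the directional density records the conditional law of the resultant. The posterior therefore treats the roughness of the data as evidence about that law, whether or not the data came from a Pólya tree. Theorem 1 shows that the same identification arises when only one suitable linear combination is observed. Full support does not guarantee that a nonparametric prior stays uncertain about what the likelihood leaves unidentified.

The results have three limitations. They concern infinite trees, whereas computations use a finite depth. Theorems 1 and 2 hold on a set of prior probability one and give no rate of recovery. Theorem 4 is proved only on the circle, and it does not say whether the resultants move to zero or to infinity.

Rates of recovery, projections that are not additive, and singular trees with $\sum a_m^{-1}=\infty$ remain open.
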